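# A short proof of the Castellani–Giuli–Milasi–Scopelliti theorem on projected solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellani, Giuli, Milasi and Scopelliti proved that a generalized quasivariational inequality on an approximatively compact convex subset of a Banach space has a projected solution under two assumptions. The constraint map is lower semicontinuous and closed, with nonempty convex values and relatively compact range. The operator is norm-to-weak\* upper semicontinuous on that range, with nonempty weak\*-compact convex values. We prove this theorem, with the same hypotheses, by one application of the Kakutani–Fan–Glicksberg theorem to an explicit map. The proof needs no continuous selection, no approximating sequence of problems and no minimax theorem.

*Keywords:* Generalized quasivariational inequality; Projected solution; Fixed point; Metric projection; Quasioptimization

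## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$, and let $B^*$ be the closed unit ball of $X^*$. Consider a nonempty set $C\subseteq X$ and set-valued maps $K:C\rightrightarrows X$ and $\Phi:X\rightrightarrows X^*$. The generalized quasivariational inequality $GQVI(\Phi,K)$ of Chan and Pang [1] asks for

$$\bar x\in K(\bar x)\ \text{ and }\ x^*\in\Phi(\bar x)\ \text{ such that }\ \langle x^*,z-\bar x\rangle\ge0,\quad\forall z\in K(\bar x).$$

If $K$ does not map $C$ into itself, it may have no fixed point at all. Following Aussel, Sultana and Vetrivel [2], one then calls $\bar x\in C$ a *projected solution* if there are $\bar y\in X$ and $\bar y^*\in X^*$ such that

- ▷ $\bar x$ is a point of $C$ nearest to $\bar y$;
- ▷ $\bar y$ belongs to $K(\bar x)$ and minimizes $\langle\bar y^*,\cdot\rangle$ over $K(\bar x)$;
- ▷ $\bar y^*\in\Phi(\bar y)$.

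The last two conditions say that $\bar y$ solves the variational inequality for $\Phi$ on $K(\bar x)$.

Existence was studied in finite dimensions in [2,3] and in Banach spaces in [4,5]. The main result of Castellani, Giuli, Milasi and Scopelliti [6, Theorem 3.1], restated as Theorem 3.1 below, requires neither compactness of $C$ nor monotonicity of $\Phi$. Their proof approximates the metric projection, constructs three continuous selections for each approximation, applies Schauder's theorem, passes to the limit and concludes with Sion's minimax theorem.

We instead read the three conditions above as one fixed point inclusion for the triple $(\bar x,\bar y,\bar y^*)$. The obstacle is that the hypotheses control $\Phi$ only on $K(C)$. This set need not be closed or convex, and $\Phi$ may be unbounded on it. We therefore keep $\Phi$ only on a compact set $L\subseteq K(C)$ containing every possible $\bar y$, and extend it from there by means of nearest points of $L$.

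The ingredients are classical. Making the dual vector a coordinate of the fixed point goes back at least to Debreu [7] and is used in [1]. Cotrina and Zúñiga [3] pair the metric projection with a map of minimizers. The extendability of upper semicontinuous convex-valued maps is also well known [8]. Our contribution is to combine these ideas into a direct proof under the hypotheses of [6].

Section 2 lists the tools. Section 3 gives the proof, a variant for constraint maps which are not closed, and a comparison with earlier arguments. Section 4 deals with quasioptimization, and Section 5 concludes.

## 2. Notations and preliminary facts

The space $X$ carries its norm topology, and **$X^*$ always carries the weak\* topology**. We write $\operatorname{cl}$ for closure and $\operatorname{co}$ for convex hull.

For a set-valued map $\Gamma$ we put $\Gamma(A)=\bigcup_{a\in A}\Gamma(a)$. The map is *closed* if its graph $\operatorname{gph}\Gamma$ is closed. It is *upper semicontinuous* if $\{a:\Gamma(a)\subseteq\Omega\}$ is open for every open $\Omega$, and *lower semicontinuous* if $\{a:\Gamma(a)\cap\Omega\neq\emptyset\}$ is open for every open $\Omega$. It is *continuous* if it is both.

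We use the following textbook facts, all found in [9]. Spaces are assumed to be Hausdorff.

- **(a)** In $X$, the closed convex hull of a relatively compact set is compact (Mazur).
- **(b)** A map into a compact space is closed if and only if it is upper semicontinuous with closed values. Compositions of upper semicontinuous maps are upper semicontinuous. An upper semicontinuous map with compact values sends compact sets to compact sets.
- **(c)** Every compact subset of $X^*$ lies in a ball $\rho B^*$ (Banach–Steinhaus). This ball is compact (Alaoglu), and the pairing is jointly continuous on $\rho B^*\times X$.
- **(d)** If $\Gamma$ is continuous with nonempty compact values and $g$ is a continuous real function, then $a\mapsto\operatorname{argmin}_{z\in\Gamma(a)}g(a,z)$ is upper semicontinuous with nonempty compact values (Berge).

**Theorem 2.1** (Kakutani–Fan–Glicksberg [9, Corollary 17.55]). *Let $Z$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every closed map $T:Z\rightrightarrows Z$ with nonempty convex values has a fixed point.*

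The metric projection onto a nonempty set $A\subseteq X$ is
$$P_A(y)=\{x\in A:\|x-y\|=\operatorname{dist}(y,A)\}.$$
The set $A$ is *approximatively compact* if, for each $y\in X$, every sequence $\{x_n\}\subseteq A$ with $\|x_n-y\|\to\operatorname{dist}(y,A)$ has a subsequence converging in $A$. Compact sets have this property. The next lemma is classical [10].

**Lemma 2.1.** *Let $A$ be nonempty and approximatively compact. Then $A$ is closed and $P_A$ is upper semicontinuous with nonempty compact values, which are convex if $A$ is convex.*

**Proof.** A minimizing sequence shows that $P_A(y)\ne\emptyset$ for every $y$, and for $y\in\operatorname{cl}A$ this gives $y\in A$. If $y_n\to y$ and $x_n\in P_A(y_n)$, then
$$\operatorname{dist}(y,A)\le\|x_n-y\|\le\operatorname{dist}(y_n,A)+\|y_n-y\|\to\operatorname{dist}(y,A).$$
Hence a subsequence of $\{x_n\}$ converges to a point of $P_A(y)$. This proves upper semicontinuity and, with $y_n=y$, compactness of the values. Finally, $P_A(y)$ is the intersection of $A$ with a ball. □

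## 3. Existence results for $GQVI(\Phi,K)$

We begin with the main theorem of [6]. In assumption (ii), only the restriction of $\Phi$ to $K(C)$ matters.

**Theorem 3.1.** *Let $C$ be a nonempty, convex and approximatively compact subset of a Banach space $X$, and let $K(C)$ be relatively compact. Suppose that*

(i) *$K$ is closed and lower semicontinuous, with nonempty convex values;*

(ii) *on $K(C)$, the map $\Phi$ is norm-to-weak\* upper semicontinuous, with nonempty weak\*-compact convex values.*

*Then $GQVI(\Phi,K)$ has a projected solution.*

**Proof.** Put
$$D=\operatorname{cl}\operatorname{co}K(C),\qquad E=\operatorname{cl}\operatorname{co}P_C(D),\qquad L=K(E).$$
By (a), (b) and Lemma 2.1, the sets $D$ and $E$ are compact, and $E\subseteq C$. The map $K:C\rightrightarrows D$ is closed and lower semicontinuous, hence continuous with compact values. So $L$ is a nonempty compact subset of $K(C)$. By (ii), (b) and (c), $\Phi(L)$ lies in a compact ball $M=\rho B^*$.

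Define $S:E\times M\rightrightarrows D$ and $\Psi:D\rightrightarrows M$ by
$$S(x,y^*)=\operatorname*{argmin}_{z\in K(x)}\,\langle y^*,z\rangle,\qquad \Psi(y)=\operatorname{cl}\operatorname{co}\Phi(P_L(y)).$$
Both maps have nonempty convex values, and $S$ is closed by (c), (d) and (b). For $y\in L$ we have $P_L(y)=\{y\}$, and therefore
$$\Psi(y)=\Phi(y),\qquad\forall y\in L.\tag{1}$$

The map $\Psi$ is closed too. Indeed, if $y^*\notin\Psi(y)$, the separation theorem gives $v\in X$ and $\alpha\in\mathbb R$ with $\langle y^*,v\rangle>\alpha$ and $\langle\cdot,v\rangle<\alpha$ on $\Psi(y)$. Since $\Phi\circ P_L$ is upper semicontinuous, $\langle\cdot,v\rangle<\alpha$ on $\Phi(P_L(y'))$ for all $y'$ in a neighborhood $U$ of $y$. Then $\langle\cdot,v\rangle\le\alpha$ on $\Psi(U)$, so the neighborhood $U\times\{u^*:\langle u^*,v\rangle>\alpha\}$ of $(y,y^*)$ misses $\operatorname{gph}\Psi$.

Consequently
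$$T(x,y,y^*)=P_C(y)\times S(x,y^*)\times\Psi(y)\tag{2}$$
is a closed map, with nonempty convex values, from the compact convex set $Z=E\times D\times M$ into itself. By Theorem 2.1 it has a fixed point $(\bar x,\bar y,\bar y^*)$. Thus $\bar x\in P_C(\bar y)$, and $\bar y$ minimizes $\langle\bar y^*,\cdot\rangle$ over $K(\bar x)$. Since $\bar y\in K(\bar x)\subseteq L$, (1) gives $\bar y^*\in\Phi(\bar y)$. Hence $\bar x$ is a projected solution. □

The proof of the main theorem is now complete. The same map also describes all the solutions.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the set of projected solutions is compact.*

**Proof.** Let $(x,y,y^*)$ satisfy the three conditions defining a projected solution. Then, in turn, $y\in D$, $x\in E$, $y\in L$ and $y^*\in M$. By (1), the triple is a fixed point of $T$. So the projected solutions are exactly the first coordinates of the fixed points of $T$, and these fixed points form a closed subset of $Z$. □

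A second result [6, Theorem 3.3] weakens the closedness of $K$ when $X$ is uniformly convex. It can be reached by changing the middle factor in (2), and only here do we need a selection theorem.

A face of a convex set is a convex subset containing every segment of the set whose relative interior it meets. Let $\mathcal D(X)$ be the family of convex sets $A\subseteq X$ containing each point of $\operatorname{cl}A$ that lies in no proper closed face of $\operatorname{cl}A$.

**Theorem 3.2** (Michael [11, Theorem 3.1‴]). *A lower semicontinuous map from a metric space to a separable Banach space $Y$, with nonempty values in $\mathcal D(Y)$, has a continuous selection.*

**Theorem 3.3.** *Theorem 3.1 remains true if* (i) *is replaced by*

(i′) *$K$ is lower semicontinuous with nonempty values in $\mathcal D(X)$, and the set $G=\{(x,y):x\in P_C(y),\ y\in K(x)\}$ is closed.*

**Proof.** Keep $D$ and $E$. The set $G\subseteq E\times D$ is compact. Let $L$ now consist of the second coordinates of the points of $G$, together with one point of $K(C)$. This is again a nonempty compact subset of $K(C)$, so $M$, $\Psi$ and $Z$ can be defined as before, $\Psi$ is closed, and (1) holds. The set
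$$N=\{(x,y,y^*)\in Z:(x,y)\in G,\ y^*\in\Psi(y)\}$$
is compact.

A continuous selection of $K$ passes through any given $(x,z)\in\operatorname{gph}K$. To see this, replace the value $K(x)$ by $\{z\}$, which preserves lower semicontinuity (as in [12]), and apply Theorem 3.2 in the closed linear span of $D$.

Suppose there is no projected solution. Then for each $(x,y,y^*)\in N$ some $z\in K(x)$ satisfies $\langle y^*,z-y\rangle<0$. By compactness, finitely many open sets
$$U_i=\{(x,y,y^*)\in Z:\langle y^*,k_i(x)-y\rangle<0\},\qquad i=1,\dots,m,$$
cover $N$, where each $k_i$ is a continuous selection of $K$. Let $k_0$ be any such selection and put $U_0=Z\setminus N$. In the manner of Browder [13], take a partition of unity $\lambda_0,\dots,\lambda_m$ on $Z$ subordinate to $U_0,\dots,U_m$, and set
$$s(w)=\sum_{i=0}^m\lambda_i(w)k_i(x)\in K(x),\qquad w=(x,y,y^*).$$
By Theorem 2.1, the map $w\mapsto P_C(y)\times\{s(w)\}\times\Psi(y)$ has a fixed point $w$. It lies in $N$, so $\lambda_0(w)=0$ and
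$$0=\langle y^*,s(w)-y\rangle=\sum_{i=1}^m\lambda_i(w)\langle y^*,k_i(x)-y\rangle<0,$$
a contradiction. □

In a uniformly convex Banach space, a nonempty closed convex set $C$ is approximatively compact and its metric projection is a continuous function $p_C$ [14]. Then $G$ is the graph of $p_C$ over the fixed point set of $K\circ p_C$, and it is closed whenever that set is. Thus Theorem 3.3 contains [6, Theorem 3.3].

We now compare the proof of Theorem 3.1 with earlier arguments.

- ▷ The proof in [6] also uses the set $D$ and the facts (a)–(c). It then needs the $1/n$-approximate projections, Michael's theorem twice, a selection theorem for an intersection of maps, a gluing lemma, Schauder's theorem, a limit argument and Sion's theorem. Here these are replaced by Berge's theorem, one separation and Theorem 2.1. The approximate projections disappear because $P_C$ is itself an admissible factor in (2). The minimax step disappears because $\bar y^*$ is part of the fixed point.
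- ▷ The closest argument we know is the second proof of Corollary 4.2 in the arXiv version of [3]. It uses the map $(x,y)\mapsto P_C(y)\times\operatorname{argmin}_{K(x)}h(y,\cdot)$, for compact $C$ and a continuous bifunction $h$. The bifunction $h(y,z)=\max_{y^*\in\Phi(y)}\langle y^*,z-y\rangle$ is in general not continuous under (ii), so that argument does not cover Theorem 3.1.
- ▷ The results in [4,5] assume norm-to-norm upper semicontinuity and norm-compact values of $\Phi$. They also assume compactness of $C$ in [4] and pseudomonotonicity in [5]; see the discussion in [6]. The proofs in [2,5] use a fixed point theorem for compositions of set-valued maps [15], which we do not need.
- ▷ Projected solutions can be rewritten as classical solutions of a game with additional players [16,17]. The abstract of [17], on which our description rests, announces existence results for quasivariational inequalities obtained in this way from known theorems. Such a reduction still needs an existence theorem for the enlarged problem. For operators as in (ii) one is given in [12, Theorem 5], and its proof again uses selections, gluing and Sion's theorem.

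The following example shows why we restrict $\Phi$ to $L$ before extending it.

**Example 3.1.** In the Euclidean plane let $C=\mathbb R\times\{0\}$ and
$$K(t,0)=\{(\arctan t,\arctan^2t)\},\qquad \Phi(a,a^2)=\{(\tan a,0)\}\quad\text{for }|a|<\pi/2,$$
with $\Phi$ empty elsewhere. The hypotheses of Theorem 3.1 hold, and the origin is the only projected solution. Since $\Phi$ is unbounded on $K(C)$, it has no upper semicontinuous extension to $D$ with compact values. It is bounded on the compact arc $L=\{(a,a^2):|a|\le\arctan(\pi/2)\}$. This arc is not convex, so it cannot replace $D$ as a factor of $Z$.

## 4. Projected solutions of quasioptimization problems

Given $f:X\to\mathbb R$, a point $\bar x\in C$ is a projected solution of the quasioptimization problem $QOP(f,K)$ if $\bar x\in P_C(\bar y)$ for some minimizer $\bar y$ of $f$ over $K(\bar x)$. The next result is [6, Theorem 4.2], where it is obtained through the adjusted normal cone operator. On the set $E\times D$, the argument of [3] applies directly.

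**Theorem 4.1.** *Let $X$, $C$ and $K$ be as in Theorem 3.1, and let $f$ be continuous and quasiconvex. Then $QOP(f,K)$ has a projected solution.*

**Proof.** By Lemma 2.1, (b), (d) and quasiconvexity, the map
$$(x,y)\mapsto P_C(y)\times\operatorname*{argmin}_{z\in K(x)}f(z)$$
from $E\times D$ into itself is closed, with nonempty convex values. Theorem 2.1 gives a fixed point, whose first coordinate is a projected solution. □

## 5. Conclusions

Under the hypotheses of [6, Theorem 3.1], the projected solutions are exactly the first coordinates of the fixed points of the map (2). Their existence and the compactness of the solution set follow at once. The relative compactness of $K(C)$ remains essential to this argument, since it provides all three factors of the domain of that map.

## References

[1] D. Chan, J.S. Pang, The generalized quasi-variational inequality problem, Math. Oper. Res. 7 (1982) 211–222.

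[2] D. Aussel, A. Sultana, V. Vetrivel, On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems, J. Optim. Theory Appl. 170 (2016) 818–837.

[3] J. Cotrina, J. Zúñiga, Quasi-equilibrium problems with non-self constraint map, J. Global Optim. 75 (2019) 177–197, arXiv:1803.03707.

[4] O. Bueno, J. Cotrina, Existence of projected solutions for generalized Nash equilibrium problems, J. Optim. Theory Appl. 191 (2021) 344–362.

[5] E. Allevi, M.E. De Giuli, M. Milasi, D. Scopelliti, Quasi-variational problems with non-self map on Banach spaces: Existence and applications, Nonlinear Anal. RWA 67 (2022) 103641.

[6] M. Castellani, M. Giuli, M. Milasi, D. Scopelliti, Projected solutions of generalized quasivariational problems in Banach spaces, Nonlinear Anal. RWA 76 (2024) 104021.

[7] G. Debreu, Market equilibrium, Proc. Natl. Acad. Sci. USA 42 (1956) 876–878.

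[8] T.-W. Ma, Topological degrees of set-valued compact fields in locally convex spaces, Dissertationes Math. 92 (1972).

[9] C.D. Aliprantis, K.C. Border, Infinite Dimensional Analysis: A Hitchhiker's Guide, third ed., Springer, Berlin, 2006.

[10] I. Singer, Some remarks on approximative compactness, Rev. Roumaine Math. Pures Appl. 9 (1964) 167–177.

[11] E. Michael, Continuous selections. I, Ann. of Math. 63 (1956) 361–382.

[12] M. Castellani, M. Giuli, A continuity result for the adjusted normal cone operator, arXiv:2301.11957.

[13] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[14] A.R. Alimov, I.G. Tsar'kov, Geometric Approximation Theory, Springer, Cham, 2021.

[15] M. Lassonde, Fixed points for Kakutani factorizable multifunctions, J. Math. Anal. Appl. 152 (1990) 46–60.

[16] C. Calderón, J. Cotrina, Remarks on projected solutions for generalized Nash games, arXiv:2307.13171.

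[17] J. Cotrina et al., Reformulations for projected solutions of generalized games, J. Optim. Theory Appl. 204 (2025), article 4.
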